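# An Exact Linear Relation between Empirical Correlation and Covariance Matrices in General MANOVA Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests about correlation matrices rest on the asymptotic normality of their empirical counterparts. The usual proofs approximate the correlations by a linear function of the covariances and then control a remainder, either directly or through the delta method. We show that no approximation is needed. For every sample, the estimation error of the correlations equals an explicit matrix times that of the covariances, and one line of algebra verifies this. The main theorem of Sattler and Pauly (2022) then follows at full strength from the central limit theorem and Slutsky's lemma, without any differentiation. As a complement, we bound the error of the classical linearization with the best possible constant.

**Keywords:** Correlation Matrices, Multivariate Data, Asymptotic Normality, Quadratic Forms.

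## 1 Motivation and Introduction

A correlation matrix arises from a covariance matrix by division by standard deviations. Empirical covariances are essentially sample means, so their limit distribution is immediate. The work in any limit theorem for empirical correlations therefore lies in this division.

It has been treated many times. For a single correlation coefficient, the textbook approach is the delta method, see e.g. Ferguson (1996, Chapter 8). For whole matrices, the asymptotic covariance was derived by Nel (1985), Browne and Shapiro (1986) and Neudecker and Wesselman (1990). Building on the first two, Sattler and Pauly (2022, Theorem 3.1) obtained a linear expansion and asymptotic normality for several groups with finite fourth moments. This theorem is the basis of their tests. Its proof multiplies out Taylor expansions of inverse square roots and vectorizes the result with several auxiliary matrices. As they point out, the delta method is an alternative. It is the simplest proof known to us and remains the one in use, see e.g. Kuketayev (2026, Section 3.2).

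These approaches differentiate at the true covariance matrix and thereby create a remainder. We instead write down a linear relation that holds exactly. Its coefficients are visibly continuous, and letting them converge finishes the proof.

The general pattern is old. Writing an increment as a continuous slope times the increment of the argument is Carathéodory's view of the derivative, see Kuhn (1991). The mean-value proof of the delta method does the same with an unspecified intermediate point, and rationalizing a square root is a familiar device. Our contribution is the explicit slope (3) for the correlation map and the proof it gives. We know of no earlier source for it, although so elementary an identity may have been noticed before.

Section 2 fixes the model. Section 3 contains the exact relation, the main theorem and a comparison with the delta method. Section 4, which is not needed for the main theorem, bounds the linearization error. The proofs are collected in the Appendix.

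## 2 Statistical Model and Hypotheses

We work in the model of Sattler and Pauly (2022). Let $d\ge2$ and consider independent $d$-dimensional observations
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i,$$
with $n_i\ge2$. Within group $i$ the errors are identically distributed, with $\mathbb E(\epsilon_{i1})=0$ and $\mathbb E\|\epsilon_{i1}\|^4<\infty$. The covariance matrix $V_i=(V_{ij\ell})_{j,\ell}$ of $\epsilon_{i1}$ has a positive diagonal but may be singular. With $N=\sum_i n_i$, statements about all groups together use

**(A1)** $\quad n_i/N\to\kappa_i\in(0,1]$ for every $i$, as $\min_i n_i\to\infty$.

The empirical covariance matrix and the true and empirical correlations are
$$\widehat V_i=\frac1{n_i-1}\sum_{k=1}^{n_i}(X_{ik}-\overline X_i)(X_{ik}-\overline X_i)^\top,\qquad
r_{ij\ell}=\frac{V_{ij\ell}}{\sqrt{V_{ijj}V_{i\ell\ell}}},\qquad
\widehat r_{ij\ell}=\frac{\widehat V_{ij\ell}}{\sqrt{\widehat V_{ijj}\widehat V_{i\ell\ell}}}.$$
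If the last denominator vanishes, $\widehat r_{ij\ell}$ is given any fixed value in $[-1,1]$. The numerator then vanishes too, so every sample satisfies
$$\widehat V_{ij\ell}=\widehat r_{ij\ell}\sqrt{\widehat V_{ijj}\widehat V_{i\ell\ell}}.\tag{1}$$

For a symmetric $d\times d$ matrix $A$, the vector $\operatorname{vech}(A)$ lists the $p=d(d+1)/2$ entries $A_{j\ell}$, $j\le\ell$, row by row. Put $v_i=\operatorname{vech}(V_i)$, $\widehat v_i=\operatorname{vech}(\widehat V_i)$ and $\Sigma_i=\operatorname{Cov}(\operatorname{vech}(\epsilon_{i1}\epsilon_{i1}^\top))$. The vectors $r_i$ and $\widehat r_i$ list the $p_u=d(d-1)/2$ correlations with $j<\ell$ in the same order, and we index $\mathbb R^{p_u}$ by these pairs. Stacking the groups gives $r$ and $\widehat r$. The hypotheses of interest are $\mathcal H_0^r:Cr=\zeta$, with $C\in\mathbb R^{m\times ap_u}$ and $\zeta\in\mathbb R^m$.

## 3 Asymptotics via an exact linear relation

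We first recall the matrix of Sattler and Pauly (2022). With $w_i=(V_{i11},\dots,V_{idd})^\top$, it is
$$M(v_i,r_i)=\Big[L_p^u-\tfrac12\operatorname{diag}(r_i)M_1\Big]\operatorname{diag}\big(\operatorname{vech}(w_iw_i^\top)\big)^{-1/2}.$$
Here $L_p^u$ and $M_1$ are the $p_u\times p$ matrices that send $\operatorname{vech}(A)$ to $(A_{j\ell})_{j<\ell}$ and to $(A_{jj}+A_{\ell\ell})_{j<\ell}$, respectively. The diagonal factor replaces $A_{j\ell}$ by the standardized entry $u_{j\ell}=A_{j\ell}/\sqrt{V_{ijj}V_{i\ell\ell}}$. Row by row, the definition therefore reads
$$\big(M(v_i,r_i)\operatorname{vech}(A)\big)_{j\ell}=u_{j\ell}-\frac{r_{ij\ell}}2\,(u_{jj}+u_{\ell\ell}).\tag{2}$$

Now let $s_{ij}=(\widehat V_{ijj}/V_{ijj})^{1/2}$ be the ratio of the empirical to the true standard deviation. Define a random $p_u\times p$ matrix $\widetilde M_i$ by
$$\big(\widetilde M_i\operatorname{vech}(A)\big)_{j\ell}=u_{j\ell}-\frac{\widehat r_{ij\ell}}2\left(\frac{1+s_{i\ell}}{1+s_{ij}}\,u_{jj}+\frac{1+s_{ij}}{1+s_{i\ell}}\,u_{\ell\ell}\right).\tag{3}$$
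All denominators are at least one, so this matrix always exists.

**Lemma 3.1.** *For every sample,* $\ \widehat r_i-r_i=\widetilde M_i\,(\widehat v_i-v_i)$.

As $s_{ij}\to1$ and $\widehat r_i\to r_i$, formula (3) turns into (2). This gives the main theorem.

**Theorem 3.1** (Sattler and Pauly, 2022, Theorem 3.1). *As $n_i\to\infty$,*
$$\sqrt{n_i}\,(\widehat r_i-r_i)=M(v_i,r_i)\sqrt{n_i}\,(\widehat v_i-v_i)+o_P(1)\tag{4}$$
*and*
$$\sqrt{n_i}\,(\widehat r_i-r_i)\xrightarrow{\mathcal D}\mathcal N_{p_u}(0,\Upsilon_i),\qquad \Upsilon_i=M(v_i,r_i)\,\Sigma_i\,M(v_i,r_i)^\top.\tag{5}$$
*Under (A1), moreover,*
$$\sqrt N\,(\widehat r-r)\xrightarrow{\mathcal D}\mathcal N_{ap_u}(0,\Upsilon),\qquad\Upsilon=\bigoplus_{i=1}^a\kappa_i^{-1}\Upsilon_i.\tag{6}$$

**Remark 3.1.** Our proof shares with the delta-method proof the limit theorem for $\widehat v_i$, the use of Slutsky's lemma and the pooling of the groups. In addition, the delta-method proof has to

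1. establish that the correlation map is totally differentiable,
2. compute its Jacobian and identify it with (2), and
3. turn the remainder $o(\|\widehat v_i-v_i\|)$ into $o_P(n_i^{-1/2})$.

The third step is the content of the delta theorem (van der Vaart, 1998, Lemma 2.12 and Theorem 3.1), and that proof is short only when this step is quoted. Here all three steps are replaced by the identity $(1+t)(s-1)+(1+s)(t-1)=2(st-1)$ and the continuity of the coefficients in (3). No other tool is added.

The limit law of the test statistics follows by the usual argument.

**Corollary 3.1** (Sattler and Pauly, 2022, Theorem 3.2). *Assume (A1) and $\mathcal H_0^r$. Let the $m\times m$ matrices $E_N$ converge in probability to a fixed symmetric matrix $E$. Then*
$$N(C\widehat r-\zeta)^\top E_N(C\widehat r-\zeta)\xrightarrow{\mathcal D}\sum_{h=1}^{ap_u}\lambda_hB_h,$$
*with independent $B_h\sim\chi^2_1$ and with the eigenvalues $\lambda_h$ of $\Upsilon^{1/2}C^\top EC\,\Upsilon^{1/2}$.*

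## 4 Size of the linearization error

Theorem 3.1 gives no rate for the error in (4). Deterministic bounds for empirical correlations, valid when the standardized covariance errors are at most $1/2$, appear in Kuchibhotla, Rinaldo and Wasserman (2020). A global quadratic bound with an unspecified constant is given by Guo, Jiang and Liu (2026, Lemma S1.6), who estimate the gradient and the Hessian. Working directly with (1) yields the optimal constant.

**Theorem 4.1.** *Let $\Delta_i=\max_{j\le\ell}|\widehat V_{ij\ell}-V_{ij\ell}|/\sqrt{V_{ijj}V_{i\ell\ell}}$. For every sample,*
$$\big\|\widehat r_i-r_i-M(v_i,r_i)(\widehat v_i-v_i)\big\|_\infty\le2\Delta_i^2.$$
*The constant $2$ cannot be lowered, even for arbitrarily small $\Delta_i$. In particular, the error term in (4) is $O_P(n_i^{-1/2})$.*

## 5 Conclusion & Outlook

Changing two coefficients in each row of the classical Jacobian makes the linearization of the empirical correlation matrix exact. The expansion and the limit theorems of Sattler and Pauly (2022) thus need no calculus beyond what is contained in the classical limit theorems. Lemma 3.1 and the inequality of Theorem 4.1 use only that $\widehat V_i$ is positive semidefinite. They therefore also apply to resampled or dependent data and in any dimension, which may be useful when $d$ grows with the sample size.

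## Appendix: Proofs

We use three textbook facts. For (F1) and (F2) see van der Vaart (1998, Example 2.18 and Theorems 2.3 and 2.7), and for (F3) see Billingsley (1999, Theorem 2.8).

* **(F1) Central limit theorem.** If $Y_1,Y_2,\dots$ are i.i.d. centred random vectors with finite second moments, then $n^{-1/2}\sum_{k\le n}Y_k\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{Cov}(Y_1))$.
* **(F2) Slutsky's lemma with continuous mapping.** Let $Z_n\xrightarrow{\mathcal D}Z$ and $W_n\xrightarrow{\mathcal P}w$ with $w$ constant. If $f$ is measurable and continuous at $(z,w)$ for all $z$, then $f(Z_n,W_n)\xrightarrow{\mathcal D}f(Z,w)$. If this limit is constant, the convergence holds in probability.
* **(F3) Independent blocks.** If finitely many independent random vectors each converge in distribution, they converge jointly to the product of the limit laws.

Whenever a single group is considered, we drop the index $i$ and write $M$ for $M(v_i,r_i)$.

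**Proof of Lemma 3.1.** Take $A=\widehat V-V$ in (3). Then $u_{jj}=s_j^2-1$, and (1) gives $u_{j\ell}=\widehat r_{j\ell}s_js_\ell-r_{j\ell}$. The bracket in (3) equals
$$(1+s_\ell)(s_j-1)+(1+s_j)(s_\ell-1)=2(s_js_\ell-1).$$
So the right side of (3) is $\widehat r_{j\ell}s_js_\ell-r_{j\ell}-\widehat r_{j\ell}(s_js_\ell-1)=\widehat r_{j\ell}-r_{j\ell}$. $\qquad\square$

**Proof of Theorem 3.1.** We begin with the standard limit theorem for covariances. With $\overline\epsilon$ the mean of the errors,
$$\frac{n-1}{\sqrt n}\,(\widehat V-V)=\frac1{\sqrt n}\sum_{k=1}^n(\epsilon_k\epsilon_k^\top-V)+\frac{V-(\sqrt n\,\overline\epsilon)(\sqrt n\,\overline\epsilon)^\top}{\sqrt n}.$$
Since fourth moments are finite, (F1) applies to the first term on the right and to $\sqrt n\,\overline\epsilon$. By (F2), the second term tends to zero in probability, and
$$Z_n:=\sqrt n\,(\widehat v-v)\xrightarrow{\mathcal D}Z\sim\mathcal N_p(0,\Sigma).\tag{7}$$

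In particular $\widehat V\xrightarrow{\mathcal P}V$. As $V$ has a positive diagonal, continuity gives $s_j\xrightarrow{\mathcal P}1$ and $\widehat r_{j\ell}\xrightarrow{\mathcal P}r_{j\ell}$. Hence $\widetilde M\xrightarrow{\mathcal P}M$ by (2) and (3). Lemma 3.1 and (F2) now yield
$$\sqrt n\,(\widehat r-r)=\widetilde MZ_n\xrightarrow{\mathcal D}MZ\qquad\text{and}\qquad\widetilde MZ_n-MZ_n\xrightarrow{\mathcal P}0.$$
These are (5) and (4).

Finally, the blocks $\sqrt{N/n_i}\,\sqrt{n_i}\,(\widehat r_i-r_i)$ of the pooled vector are independent. By (5), (A1) and (F2), the $i$-th block converges in distribution to $\mathcal N_{p_u}(0,\kappa_i^{-1}\Upsilon_i)$. So (F3) gives (6). $\qquad\square$

**Proof of Corollary 3.1.** Let $G\sim\mathcal N_{ap_u}(0,I)$. Under $\mathcal H_0^r$ we have $C\widehat r-\zeta=C(\widehat r-r)$. By (6) and (F2), the statistic converges in distribution to $G^\top\Upsilon^{1/2}C^\top EC\,\Upsilon^{1/2}G$. Diagonalize the symmetric matrix in the middle by an orthogonal matrix. As this leaves the law of $G$ unchanged, the claim follows. $\qquad\square$

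**Proof of Theorem 4.1.** Fix $j<\ell$. For $A=\widehat V-V$ put $x=u_{jj}$, $y=u_{\ell\ell}$, $z=u_{j\ell}$ and $b=(x+y)/2$. All four lie in $[-\Delta,\Delta]$. Let $g=s_js_\ell=\sqrt{(1+x)(1+y)}$. The inequality of arithmetic and geometric means gives $0\le g\le1+b$.

By (1), $r_{j\ell}=\widehat r_{j\ell}\,g-z$. By (2), the component $(j,\ell)$ of the error is therefore
$$\widehat r_{j\ell}-r_{j\ell}-z+r_{j\ell}\,b=\widehat r_{j\ell}\,c-zb,\qquad c:=1-g(1-b).$$
Since $|\widehat r_{j\ell}|\le1$ and $|zb|\le\Delta^2$, it suffices to show $0\le c\le\Delta^2$.

If $b\ge1$, then $1\le c\le1+(1+b)(b-1)=b^2\le\Delta^2$. If $b<1$, then $b^2\le c\le1$, which is enough when $\Delta\ge1$. When $\Delta<1$, the same inequality of means gives $1-b\ge\sqrt{(1-x)(1-y)}$. Thus
$$c\le1-\sqrt{(1-x^2)(1-y^2)}\le\Delta^2.$$

For sharpness take $d=2$ and $\delta\in(0,1)$. Let $V$ have unit diagonal and off-diagonal entry $1-2\delta$, and let all entries of $\widehat V$ equal $1-\delta$. Then $x=y=-\delta$, $z=\Delta=\delta$, $\widehat r_{12}=1$ and $c=\delta^2$, so the error equals $2\Delta^2$.

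The last assertion holds because (7) gives $\Delta=O_P(n^{-1/2})$. $\qquad\square$
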